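# A Short Proof of the Scaling Bound for Fractional Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bipartite graph with $n$ vertices on each side, $m$ edges and at least one perfect matching. Each edge has an integer weight $c_{ij}$ and a positive integer weight $d_{ij}$. Shigeno, Saruwatari and Matsui proved that a perfect matching minimizing the ratio of the two total weights can be found in $O(\sqrt n\,m\log D\log(nCD))$ time, where $C=\max\{1,\max|c_{ij}|\}$ and $D=\max d_{ij}+1$.

We give a simpler, self-contained proof, in which Newton steps replace their approximate binary search. The parameter then only decreases, so a feasible dual solution stays feasible and needs no repair. The same proof removes the factor $\log D$ and gives the deterministic bound $O(\sqrt n\,m\log(nCD))$.

**Key Words.** Fractional Programming, Assignment Problems, Newton–Dinkelbach Method, Scaling, Weak Duality.

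## 1 Introduction

Minimizing a ratio of two linear functions is usually reduced to a sequence of linear problems. For assignments, it is cheaper to solve each of these problems only roughly and to pass dual information from one to the next. This paper gives a short way to do so.

Let $G=(I,J,E)$ be a bipartite graph with $|I|=|J|=n$ and $|E|=m$, and put $V=I\cup J$. An *assignment* is a perfect matching of $G$, and we assume that one exists. Every edge $(i,j)$ carries an integer $c_{ij}$ and a positive integer $d_{ij}$. For a vector $x$ and a set $S$ of indices, $x(S)$ denotes the sum of $x$ over $S$. The *fractional assignment problem* is

$$
(\mathbf{FAP}):\qquad \text{minimize}\quad \rho(X)=\frac{c(X)}{d(X)}\qquad\text{subject to}\quad X\text{ is an assignment.}
$$

Put $C=\max\{1,\max|c_{ij}|\}$ and $D=\max d_{ij}+1$. Every assignment satisfies $n\le d(X)\le nD$ and $|\rho(X)|\le C$.

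The main theorem of Shigeno, Saruwatari and Matsui [15, Theorem 6] solves **FAP** exactly in $O(\sqrt n\,m\log D\log(nCD))$ time. We prove the bound $O(\sqrt n\,m\log(nCD))$ under the same assumptions, using a different deterministic algorithm. This implies their bound because $D\ge2$. Arithmetic operations, including rounding down, take unit time. We apply them only to rationals of $O(\log(nCD))$ bits.

Section 2 reviews earlier work and compares the two proofs. Section 3 presents the tools, and Section 4 gives the algorithm and its correctness. Section 5 counts the iterations.

## 2 Previous works

The parametric approach to **FAP** considers the linear assignment problem with weights $c-\lambda d$. Dinkelbach's method [5], which is Newton's method, solves this problem exactly and resets $\lambda$ to the ratio of the solution. It needs $O(\log(nCD))$ iterations [10]. With the scaling algorithm of Gabow and Tarjan [6] or of Orlin and Ahuja [11], the total time is $O(\sqrt n\,m\log^2(nCD))$. With almost-linear time flow algorithms [1, 9], it is $m^{1+o(1)}$ for polynomially bounded weights. That is asymptotically faster than our bound, but it needs far heavier machinery.

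The proof in [15] uses an approximate binary search and quotes one scaling phase of [11] as a subroutine. It keeps a search interval and a two-sided $\varepsilon$-optimality condition on the edges. It must then show how to shrink the interval safely, how much $\varepsilon$-optimality is lost when $\lambda$ moves up or down, and how to obtain an exact optimum from one further subproblem. Repairing the loss costs the factor $\log D$.

Our proof needs none of these steps. Beyond the scaling phase, it consists of one invariant (Lemma 2) and one inequality (Lemma 3). We also prove the scaling phase (Lemma 1) instead of quoting it.

Both ingredients are known. Lemma 1 is a phase of the Gabow–Tarjan algorithm [6], which builds on Hopcroft and Karp [8], with an early stopping rule added. The product in Lemma 3 comes from Radzik's analysis of exact Newton steps [12, 14]; see also [3, Lemma 3.1]. Inexact subproblems have been used in approximation algorithms for ratio problems [7, 2]. We also recall them from Radzik's work on mean cuts [13], although we have not rechecked this. Our contribution is the combination: one dual solution is kept through all Newton steps, and a step is taken only when it is large compared with the duality gap.

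## 3 Basic ideas

For an assignment $X$, define the edge weights $w_X=c-\rho(X)d$. Then every assignment $Z$ satisfies

$$
w_X(Z)=\bigl(\rho(Z)-\rho(X)\bigr)\,d(Z). \tag{1}
$$

A *potential* is a vector $y$ indexed by $V$. It is *feasible* for edge weights $w$ if $y_i+y_j\le w_{ij}$ for all $(i,j)\in E$. Summing these inequalities gives weak duality:

$$
w(Z)\ge y(V)\qquad\text{for every assignment }Z. \tag{2}
$$

The idea of the proof is that lowering $\rho(X)$ raises every weight in $w_X$, and so preserves feasibility.

The following lemma concerns only the linear problem. It either shows that the bound (2) is nearly attained, or improves that bound.

**Lemma 1** *Let $y$ be feasible for $w$, and let $\varepsilon>0$. In $O(\sqrt n\,m)$ time we can find either*

(a) *an assignment $Y$ with $w(Y)\le y(V)+3n\varepsilon$, or*

(b) *a potential $y'$, feasible for $w$, with $y'(V)=y(V)+n\varepsilon$.*

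**Proof.** Put $a_{ij}=\lfloor (w_{ij}-y_i-y_j)/\varepsilon\rfloor\ge0$. Starting from $M=\emptyset$, $p=0$ and $t=0$, we maintain a matching $M$, an integer potential $p$ and an integer $t$ such that

- $p$ is feasible for $a$, and $p_i+p_j=a_{ij}-1$ for $(i,j)\in M$;
- $p$ equals $t$ at the free (unmatched) vertices of $I$, and $0$ at the free vertices of $J$.

With $f=n-|M|$, these conditions give

$$
p(V)=a(M)-|M|+ft\ \ge\ ft-n. \tag{3}
$$

We stop as soon as $p(V)\ge n$ or $f=0$. If $p(V)\ge n$, lower one entry of $p$ so that $p(V)=n$. Then $y'=y+\varepsilon p$ satisfies (b). Otherwise $M$ is an assignment with $a(M)=p(V)+n<2n$. Then $w(M)-y(V)\le\varepsilon(a(M)+n)<3n\varepsilon$, which is (a).

Direct each edge outside $M$ from $I$ to $J$ with length $a_{ij}-p_i-p_j$, and each edge of $M$ from $J$ to $I$ with length $0$. An *augmenting path* is a directed path from a free vertex of $I$ to a free vertex of $J$. Until we stop, we repeat a round of two steps.

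*Step 1.* Let $\ell_v$ be the distance from the free vertices of $I$ to $v$. Let $\delta$ be the smaller of $2n$ and the length of a shortest augmenting path, and put $s_v=\max\{0,\delta-\ell_v\}$. Add $s$ to $p$ on $I$, subtract $s$ from $p$ on $J$, and add $\delta$ to $t$.

The triangle inequality keeps all lengths nonnegative. We have $s_i=s_j$ on edges of $M$, $s=\delta$ at free vertices of $I$, and $s=0$ at free vertices of $J$. So the conditions persist. If $\delta=2n$, then (3) gives $p(V)\ge n$ and we stop. Otherwise a shortest augmenting path now has length $0$.

*Step 2.* Take a maximal family of vertex-disjoint augmenting paths of length $0$. Augment $M$ along them, and subtract $1$ from $p_j$ for every $j\in J$ on them.

Again the conditions persist. Every arc entering a vertex of $J$ on these paths now has positive length, and a vertex of $I$ on them can be entered only from its new mate. An augmenting path of length $0$ would therefore avoid the family, contrary to maximality. Hence $\delta\ge1$ in the next round.

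If we have not stopped after $\lceil\sqrt n\rceil+1$ rounds, then $t\ge\sqrt n$, and (3) gives $f<2\sqrt n$. Every further round stops or reduces $f$, so there are $O(\sqrt n)$ rounds. Each takes $O(m+n)=O(m)$ time. Step 1 is Dijkstra's algorithm with buckets $0,\dots,2n$ [4]. Step 2 is a depth-first search on the arcs of length $0$, started from each free vertex of $I$ in turn and never visiting a vertex twice. //

## 4 Algorithm

The algorithm keeps an assignment $X$ and a potential $y$ feasible for $w_X$. Since $w_X(X)=0$, the duality gap is $g=-y(V)$.

**Algorithm**
**begin**
&emsp;$X:=$ any assignment;
&emsp;$y:=-CD$ on $I$; $\ y:=0$ on $J$; $\ g:=nCD$;
&emsp;**while** $g\ge 1/(nD)$ **do**
&emsp;**begin**
&emsp;&emsp;apply Lemma 1 to $w_X$ and $y$ with $\varepsilon=g/(9n)$;
&emsp;&emsp;**if** it returns an assignment $Y$
&emsp;&emsp;&emsp;**then** $X:=Y$ &emsp;(*Newton step*)
&emsp;&emsp;&emsp;**else** $(y,g):=(y',\,8g/9)$ &emsp;(*dual step*)
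&emsp;**end**;
&emsp;output $X$
**end.**

**Lemma 2** *Throughout the algorithm, $y$ is feasible for $w_X$ and $y(V)=-g$. The output is optimal for* **FAP**.

**Proof.** The invariant holds initially, since every weight in $w_X$ is at least $-C-C(D-1)=-CD$. A dual step preserves it by (b). In a Newton step, (a) and (2) give

$$
\tfrac23\,g\ \le\ -w_X(Y)\ \le\ g. \tag{4}
$$

Thus $\rho(Y)<\rho(X)$ by (1). Hence $w_Y\ge w_X$ on every edge, and $y$ remains feasible.

At termination, let $Z$ be any assignment. By (2), the integer $d(X)\,w_X(Z)$ is at least $-g\,d(X)>-1$. It is therefore nonnegative, and $\rho(Z)\ge\rho(X)$ by (1). //

## 5 Analysis of the algorithm

The gap $g$ starts at $nCD$, is multiplied by $8/9$ in each dual step, and is unchanged by Newton steps. So there are $O(\log(nCD))$ dual steps. It remains to count the Newton steps.

**Lemma 3** *The algorithm takes $O(\log(nCD))$ Newton steps.*

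**Proof.** Consider a Newton step from $X$ to $Y$, taken with gap $g$, and put $h=-w_X(Y)$. Suppose that the next Newton step, after any number of dual steps, goes from $Y$ to $Z$, and put $h'=-w_Y(Z)$. By (1), $\rho(X)-\rho(Y)=h/d(Y)$. Applying (4), then (2), and then the arithmetic–geometric mean inequality, we get

$$
\frac32\,h\ \ge\ g\ \ge\ -w_X(Z)\ =\ h'+h\,\frac{d(Z)}{d(Y)}\ \ge\ 2\sqrt{hh'\,\frac{d(Z)}{d(Y)}}\,.
$$

Squaring gives $h'\,d(Z)\le\frac9{16}\,h\,d(Y)$. So the product $h\,d(Y)$ decreases geometrically from one Newton step to the next. By (4) and $1/(nD)\le g\le nCD$, it always lies between $2/(3D)$ and $n^2CD^2$. The bound follows. //

Each iteration takes $O(\sqrt n\,m)$ time. So does finding the first assignment: apply Lemma 1 with $w=0$, $y=0$ and $\varepsilon=1$, where (2) rules out (b).

Finally, the numbers stay short. In Lemma 1, each round starts with $t<2n$ by (3), so always $t<4n$. Hence the entries of $p$ are $O(n)$ in absolute value, and $O(n^2)$ after the final lowering. After $k$ dual steps we have $\varepsilon=CD\,8^k/9^{k+1}$, so the entries of $y$ are multiples of $9^{-k}$ of absolute value $O(n^2CD)$. Since $k=O(\log(nCD))$ and $w_X$ has denominator $d(X)$, all numbers have $O(\log(nCD))$ bits. We have proved the following.

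**Theorem 4** *Let $G$ have an assignment, let the $c_{ij}$ be integers, and let the $d_{ij}$ be positive integers. Then the algorithm of Section 4 finds an assignment of minimum ratio in $O(\sqrt n\,m\log(nCD))$ time. In particular,* **FAP** *can be solved in $O(\sqrt n\,m\log D\log(nCD))$ time.*

## 6 Conclusion

We have reproved the time bound of [15], without its factor $\log D$, by letting the parameter move in one direction only. Lemmas 2 and 3 use little beyond weak duality, integrality and the positivity of $d$. This suggests trying the same argument on other ratio problems whose linear versions have a scaling phase like Lemma 1.
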